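# A short proof of the vanishing integrality gap for multidimensional sum-up rounding in optimal experimental design

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short proof of a theorem of Yu and Anitescu on sensor placement in Bayesian linear inverse problems governed by an integral equation. The theorem states that sum-up rounding changes the trace and the log-determinant of the posterior covariance matrix by amounts that vanish under mesh refinement. Our proof treats both criteria at once, by applying summation by parts to the gradient, and it compares no eigenvalues. We assume identical sensors with independent Gaussian errors, a continuous kernel on compact domains, and a Gaussian prior whose covariance matrix stays bounded in spectral norm. We also require that the number of candidate sites be at most a fixed multiple of the number of parameters, and that the mean distance between consecutively rounded sites tend to zero. These assumptions contain those of the original theorem. Under its Lipschitz condition on the kernel, the gap is at most a constant times this mean distance.

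**Keywords** Optimal experimental design · Sum-up rounding · Integrality gap · Summation by parts

**Mathematics Subject Classification** 62K05 · 90C10 · 15A29

## 1 Introduction

Choosing where to measure is a basic task in the design of experiments. When each candidate site can hold at most one sensor, the task is a binary program, whose objective is commonly the trace (A-optimality) or the log-determinant (D-optimality) of a covariance matrix. A standard approach is to solve the convex relaxation and round its solution (see [3, §7.5] and [8, §12]). In inverse problems such as those of [2], the unknown is a function, so the covariance matrix grows as the mesh is refined. Estimates of the rounding loss for a fixed number of parameters then do not suffice.

*Sum-up rounding* (SUR) comes from mixed-integer optimal control. Sager, Bock and Diehl [10] bounded its error on a time interval using integration by parts, and Sager [9] applied it to sampling decisions with finitely many parameters. For control problems in several space dimensions, Manns and Kirches [7] ordered the cells along space-filling curves and combined weak-∗ convergence of the rounded controls with compactness of the solution operator (see also [5]).

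Yu and Anitescu [12, Theorems 3 and 4] proved that SUR is asymptotically A- and D-optimal for discretized integral equations with a prior covariance proportional to the identity (see also [11]). Their proof has three stages. A two-level decomposition of the domain first controls each entry of the precision matrix. The Courant–Fischer theorem then controls each eigenvalue. Because the number of eigenvalues is unbounded, the spectrum is finally split into a head and a tail, and the tail is split again by the sign of the perturbation. The last stage is carried out once for each criterion, and no rate is stated for the gap. Their later paper [13] invokes this theorem for its rounding step. We are not aware of a simpler proof in the literature.

Here we apply the rounding estimate to the gradient of the criterion. By the mean value theorem, the gap is exactly the rounding error summed against a single scalar sequence. This sequence varies slowly between nearby sites, whatever the size of the matrix, so one summation by parts bounds the gap. The argument replaces all three stages and gives an explicit inequality (Theorem 1). The geometry enters only through the mean distance between consecutive sites, and for two-level decompositions a count of steps shows that this distance tends to zero. The theorem of [12] follows in full (Theorem 2).

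The tools are not new. The partial-sum bound for SUR is from [10] and [12]. Bounding a sum by a discrepancy times a variation is the idea of Koksma's inequality [6] and of [10, Theorem 2]. The gradient formulas are standard, and the smooth dependence of the gradient on the site is used in [13] to build an interpolation algorithm. Our contribution is to combine these facts so that no spectral analysis is needed. All the estimates we use are proved below.

Section 2 fixes the model. Section 3 describes the rounding rule and the orderings of the sites. Section 4 contains the main proof, and Sect. 5 discusses its limits. Appendix A, which the main proof does not use, sharpens the bound when the rounded vector comes from an exact solution of the relaxation.

## 2 Estimation framework

We follow the model of [12]. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector or the spectral norm of a matrix, and $\|\cdot\|_F$ denotes the Frobenius norm.

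### 2.1 Parameter-to-observable map

Let $\Omega_{in}\subset\mathbb R^Q$ and $\Omega_{out}\subset\mathbb R^P$ be compact, and let $d$ be the diameter of $\Omega_{out}$. An unknown function $u_0$ is observed through

$$u(x)=\int_{\Omega_{in}}f(x,y)\,u_0(y)\,\mathrm dy,\qquad x\in\Omega_{out}.$$

The integral is discretized with nodes $y_1,\dots,y_m\in\Omega_{in}$ of equal weight $\Delta_y=\mu(\Omega_{in})/m$, where $\mu$ is Lebesgue measure. The candidate sites $x_1,\dots,x_n\in\Omega_{out}$ represent $n$ cells of equal volume, one site in each cell.

We measure the regularity of the kernel by constants $L,\varepsilon\ge0$ such that

$$|f(x,y)f(x,y')-f(x',y)f(x',y')|\le L\|x-x'\|+\varepsilon \tag{1}$$

for all $x,x'\in\Omega_{out}$ and $y,y'\in\Omega_{in}$. The Lipschitz assumption of [12, §4] is (1) with $\varepsilon=0$.

A kernel that is merely continuous satisfies (1) for every $\varepsilon>0$, with $L$ depending on $\varepsilon$. Indeed, uniform continuity gives $\eta>0$ such that the left side is at most $\varepsilon$ whenever $\|x-x'\|\le\eta$, and we may take $L=2\max f^2/\eta$.

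### 2.2 Posterior covariance

The measurement errors are independent Gaussian variables of variance $\sigma_{noise}$. The prior is Gaussian with positive definite covariance matrix $\Gamma_{pri}$, and we put $\gamma=\|\Gamma_{pri}\|$. For weights $w\in[0,1]^n$, the posterior covariance matrix is

$$\Gamma(w)=\Big(\Gamma_{pri}^{-1}+\sum_{k=1}^n w_k\,a_ka_k^T\Big)^{-1},\qquad a_k=\frac{\Delta_y}{\sqrt{\sigma_{noise}}}\big(f(x_k,y_i)\big)_{i=1}^m .$$

Since $\Gamma(w)^{-1}\succeq\Gamma_{pri}^{-1}\succeq\gamma^{-1}I_m$, we have

$$\|\Gamma(w)\|\le\gamma\qquad\text{for all }w\in[0,1]^n. \tag{2}$$

In [12], $\Gamma_{pri}=\sigma_{pri}I_m$, so $\gamma=\sigma_{pri}$. The matrices called $M_m^n$ and $\tilde M_m^n$ there are the values of $\Gamma$ at the relaxed and the rounded weights.

### 2.3 Design of experiments problems

We write $\Phi$ for either criterion and attach an exponent $p$ to it:

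- A-optimal design: $\Phi(w)=\operatorname{tr}\Gamma(w)$ and $p=2$;
- D-optimal design: $\Phi(w)=\log\det\Gamma(w)$ and $p=1$.

From $\partial\Gamma/\partial w_k=-\Gamma a_ka_k^T\Gamma$ and Jacobi's formula, both cases give

$$\frac{\partial\Phi}{\partial w_k}(w)=-a_k^T\,\Gamma(w)^p\,a_k. \tag{3}$$

For an integer budget $0\le n_0\le n$, let

$$\mathcal W=\Big\{w\in[0,1]^n:\ \sum_{k=1}^n w_k=n_0\Big\}.$$

The design problem is to minimize $\Phi$ over $\mathcal W\cap\{0,1\}^n$. Its relaxation is to minimize $\Phi$ over $\mathcal W$.

## 3 A sum-up rounding procedure

### 3.1 The basic rule

Given $w\in\mathcal W$, set $s_0=0$ and define, for $k=1,\dots,n$,

$$\tilde w_k=\begin{cases}1,&\text{if } s_{k-1}+w_k>\tfrac12,\\ 0,&\text{otherwise,}\end{cases}\qquad s_k=s_{k-1}+w_k-\tilde w_k. \tag{4}$$

This is the rule of [12, §3.1], with the common cell volume divided out.

**Lemma 1** *We have $-\frac12<s_k\le\frac12$ for all $k$, and $s_n=0$. In particular, $\tilde w\in\mathcal W\cap\{0,1\}^n$.*

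*Proof* If $s_{k-1}\in(-\frac12,\frac12]$, then $s_{k-1}+w_k\in(-\frac12,\frac32]$. The rule subtracts $1$ exactly when this number exceeds $\frac12$, so $s_k\in(-\frac12,\frac12]$. Finally, $s_n=n_0-\sum_k\tilde w_k$ is an integer in that interval. □

### 3.2 Orderings of the sites

A multidimensional SUR procedure lists the cells in some order and applies (4). The only feature of the list that we need is its *mean step*

$$h=\frac1n\sum_{k=1}^{n-1}\|x_{k+1}-x_k\|.$$

**Definition 1** A list of cells is a *two-level ordering with parameters $(K,r,\rho)$* if it begins with $K$ blocks of $r$ consecutive cells, and the union of the cells in each block has diameter at most $\rho$. The other $n-Kr$ cells may follow in any order.

Every compatible two-level decomposition in the sense of [12, Definition 1] gives such an ordering. The limit conditions imposed on these decompositions in [12, (13)] include

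$$\rho\to0,\qquad r\to\infty,\qquad Kr/n\to1. \tag{5}$$

**Lemma 2** *A two-level ordering satisfies $h\le\rho+d\,(1/r+1-Kr/n)$. Hence (5) implies $h\to0$.*

*Proof* The $K(r-1)$ steps within blocks have length at most $\rho$. There are fewer than $n-Kr+K$ other steps, each of length at most $d$. Divide by $n$ and use $K/n\le1/r$. □

To illustrate, let $\Omega_{out}$ be a box with a uniform $n_1\times\dots\times n_P$ grid, and put $N=\min_i n_i$ and $b_i=\lfloor\sqrt{n_i}\rfloor$.

(i) *The two schemes of* [12]. The scheme of [12, §3.2] forms $b_1$ groups of $b_1$ intervals along the first axis. That of [12, §A.1] forms $b_i$ groups of $b_i$ intervals along every axis $i$. In both cases $\rho\le d/\sqrt N$ and $r\ge\sqrt N/2$. Also $Kr/n\ge\prod_i b_i^2/n_i\ge1-2P/\sqrt N$. Lemma 2 gives $h\le(2P+3)\,d/\sqrt N$.

(ii) *Lexicographic order.* A step along a grid line joins adjacent cells and has length at most $2d/N$. Fewer than $n/N$ steps change lines. Hence $h\le3d/N$.

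## 4 Approximation of the design criteria

We first bound the gap on a single mesh. Put

$$\kappa=\frac nm\cdot\frac{\mu(\Omega_{in})^2}{\sigma_{noise}}.$$

**Theorem 1** *Suppose that $f$ satisfies (1). For either criterion, any ordering of the sites and any $w\in\mathcal W$, the vector $\tilde w$ given by (4) satisfies*

$$|\Phi(\tilde w)-\Phi(w)|\le\frac{\gamma^p\kappa}{\sqrt2}\,(Lh+\varepsilon).$$

*Proof* By the mean value theorem and (3), there is a point $v$ on the segment from $w$ to $\tilde w$ such that

$$\Phi(\tilde w)-\Phi(w)=\sum_{k=1}^n(w_k-\tilde w_k)\,a_k^TBa_k,\qquad B=\Gamma(v)^p.$$

The matrix $B$ is symmetric and independent of $k$, and $\|B\|\le\gamma^p$ by (2). Since $w_k-\tilde w_k=s_k-s_{k-1}$ and $s_0=s_n=0$, summation by parts gives

$$\Phi(\tilde w)-\Phi(w)=\sum_{k=1}^{n-1}s_k\,(a_k-a_{k+1})^TB\,(a_k+a_{k+1}).$$

Using $|s_k|\le\frac12$, we obtain

$$|\Phi(\tilde w)-\Phi(w)|\le\frac{\gamma^p}{2}\sum_{k=1}^{n-1}\|a_k-a_{k+1}\|\,\|a_k+a_{k+1}\|. \tag{6}$$

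It remains to insert the assumption on $f$. Let $D_k=a_ka_k^T-a_{k+1}a_{k+1}^T$. With $\xi=a_k-a_{k+1}$ and $\zeta=a_k+a_{k+1}$, we have $D_k=\frac12(\xi\zeta^T+\zeta\xi^T)$. Therefore

$$2\|D_k\|_F^2=\|\xi\|^2\|\zeta\|^2+(\xi^T\zeta)^2\ge\|\xi\|^2\|\zeta\|^2,$$

and the $k$th summand in (6) is at most $\sqrt2\,\|D_k\|_F$. By (1), each of the $m^2$ entries of $D_k$ has absolute value at most $\sigma_{noise}^{-1}\Delta_y^2\,(L\|x_{k+1}-x_k\|+\varepsilon)$. Since $\sigma_{noise}^{-1}m\Delta_y^2=\kappa/n$,

$$\sum_{k=1}^{n-1}\|D_k\|_F\le\frac\kappa n\sum_{k=1}^{n-1}\big(L\|x_{k+1}-x_k\|+\varepsilon\big)\le\kappa\,(Lh+\varepsilon). \tag{7}$$

The claim follows from (6) and (7). □

The growth of the matrix causes no difficulty here because each partial derivative in (3) is a single quadratic form. The Cauchy–Schwarz inequality bounds its variation with no factor depending on $m$. We now pass to the limit.

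**Theorem 2** *Fix the domains, $\sigma_{noise}$, and a kernel $f$ that is continuous or satisfies (1) with $\varepsilon=0$. Consider a sequence of discretizations along which $n/m$ and $\|\Gamma_{pri}\|$ are bounded and $h\to0$. (The last condition holds for two-level orderings satisfying (5).) Then, for any integer budgets and any $w^n\in\mathcal W$, the rounded vectors $\tilde w^n$ are feasible designs, and*

$$\operatorname{tr}\Gamma(\tilde w^n)-\operatorname{tr}\Gamma(w^n)\to0,\qquad \log\det\Gamma(\tilde w^n)-\log\det\Gamma(w^n)\to0.$$

*If $w^n$ minimizes $\Phi$ over $\mathcal W$, then $\Phi(\tilde w^n)$ exceeds the optimal value of the binary problem by an amount that tends to zero.*

*Proof* Lemma 1 gives feasibility, and Lemma 2 gives the parenthetical claim. There is a constant $C$ with $\gamma^p\kappa\le C$ along the sequence. For every $\varepsilon>0$, inequality (1) holds with some $L$ independent of the mesh. Theorem 1 therefore gives $\limsup|\Phi(\tilde w^n)-\Phi(w^n)|\le C\varepsilon$, and $\varepsilon$ is arbitrary. If $w^n$ is a minimizer, the binary optimal value lies between $\Phi(w^n)$ and $\Phi(\tilde w^n)$. □

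Theorems 3 and 4 of [12] are the case in which $\Gamma_{pri}=\sigma_{pri}I_m$, the ratio $n/m$ is constant, (1) holds with $\varepsilon=0$, and a relaxed solution is rounded along a compatible two-level decomposition. On rectangular grids we also obtain rates.

**Corollary 1** *Let $\Omega_{out}$ be a box with uniform grids, and let (1) hold with $\varepsilon=0$. Suppose that $n/m$, $\|\Gamma_{pri}\|$ and $\max_in_i/\min_in_i$ are bounded. Then, uniformly in the budget and in $w\in\mathcal W$, the gap $|\Phi(\tilde w)-\Phi(w)|$ is $O(n^{-1/(2P)})$ for the two schemes of [12] and $O(n^{-1/P})$ for lexicographic order.*

*Proof* The condition on the grid gives $1/N=O(n^{-1/P})$. Insert the bounds (i) and (ii) of Sect. 3.2 into Theorem 1. □

## 5 Conclusions

The vanishing of the A- and D-optimal integrality gap follows from the mean value theorem and one summation by parts. The proof uses neither the optimality of the relaxed weights nor the shape of the domain, provided that the mean step tends to zero. In particular, on a box, plain lexicographic order suffices. The prior enters only through its spectral norm. Thus Theorem 2 also covers $\Gamma_{pri}=(\sigma I_m+R_m)^{-1}$, with $\sigma>0$ fixed and $R_m$ any positive semidefinite matrix, such as a discrete negative Laplacian.

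Some restrictions remain. The forward map must be linear and the measurement errors independent, so that the precision matrix is affine in the weights. Theorem 2 does not cover unbounded kernels, or priors whose covariance matrices have unbounded spectral norm. The latter include those obtained by sampling a fixed nonzero continuous covariance function on finer and finer meshes. We do not claim that the rates are sharp.

## A A faster rate at the relaxed optimum

When $w$ solves the relaxation exactly, the first-order term in the gap vanishes. Khanpour, Turizo and Talkington [4, Theorem 2] use this cancellation for largest-remainder rounding in a bit allocation problem, and Aarset [1] studies the corresponding optimality conditions for sensor placement. We combine the cancellation with (7).

**Theorem 3** *Suppose that $f$ satisfies (1) and that $w$ minimizes $\Phi$ over $\mathcal W$. Then*

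$$0\le\Phi(\tilde w)-\Phi(w)\le\frac p8\,\gamma^{p+1}\kappa^2\,(Lh+\varepsilon)^2.$$

*Proof* The lower bound holds because $\tilde w\in\mathcal W$. Put $\delta=\tilde w-w$ and $\psi(t)=\Phi(w+t\delta)$. Since $s_{k-1}\in(-\frac12,\frac12]$, rule (4) gives $\delta_k=0$ whenever $w_k\in\{0,1\}$. Also $\sum_k\delta_k=0$. Thus $w+t\delta\in\mathcal W$ for all small $t$ of either sign, and $\psi'(0)=0$.

Summation by parts gives

$$E:=\sum_{k=1}^n\delta_k\,a_ka_k^T=-\sum_{k=1}^{n-1}s_kD_k,$$

so $\|E\|_F\le\frac12\kappa(Lh+\varepsilon)$ by (7). For $t\in[0,1]$, write $\Gamma=\Gamma(w+t\delta)$. Then $\psi'(t)=-\operatorname{tr}(\Gamma^pE)$ by (3), and $\mathrm d\Gamma/\mathrm dt=-\Gamma E\Gamma$. Hence, for $p\in\{1,2\}$,

$$\psi''(t)=p\operatorname{tr}(\Gamma^pE\,\Gamma E)\le p\,\|\Gamma^pE\|_F\,\|\Gamma E\|_F\le p\,\gamma^{p+1}\|E\|_F^2.$$

By Taylor's theorem, $\psi(1)-\psi(0)=\frac12\psi''(\theta)$ for some $\theta\in(0,1)$, which proves the upper bound. □

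Under the assumptions of Corollary 1, rounding an exact relaxed solution therefore leaves a gap of $O(n^{-1/P})$ for the two schemes of [12] and $O(n^{-2/P})$ for lexicographic order.

## References

1. Aarset, C.: Global optimality conditions for sensor placement, with extensions to binary low-rank A-optimal designs. arXiv:2410.16590 (2024)
2. Alexanderian, A., Petra, N., Stadler, G., Ghattas, O.: A-optimal design of experiments for infinite-dimensional Bayesian linear inverse problems with regularized $\ell_0$-sparsification. SIAM J. Sci. Comput. **36**, A2122–A2148 (2014)
3. Boyd, S., Vandenberghe, L.: Convex Optimization. Cambridge University Press, Cambridge (2004)
4. Khanpour, C., Turizo, D., Talkington, S.: Making every bit count for A-optimal state estimation. arXiv:2604.01211 (2026)
5. Kirches, C., Manns, P., Ulbrich, S.: Compactness and convergence rates in the combinatorial integral approximation decomposition. Math. Program. **188**, 569–598 (2021)
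6. Kuipers, L., Niederreiter, H.: Uniform Distribution of Sequences. Wiley, New York (1974)
7. Manns, P., Kirches, C.: Multidimensional sum-up rounding for elliptic control systems. SIAM J. Numer. Anal. **58**, 3427–3447 (2020)
8. Pukelsheim, F.: Optimal Design of Experiments. Classics in Applied Mathematics, vol. 50. SIAM, Philadelphia (2006)
9. Sager, S.: Sampling decisions in optimum experimental design in the light of Pontryagin's maximum principle. SIAM J. Control Optim. **51**, 3181–3207 (2013)
10. Sager, S., Bock, H.G., Diehl, M.: The integer approximation error in mixed-integer optimal control. Math. Program. **133**, 1–23 (2012)
11. Yu, J.: On the Application, Theory and Computation of Optimal Experimental Design in the Context of Sensor Placement. Ph.D. thesis, University of Chicago (2019)
12. Yu, J., Anitescu, M.: Multidimensional sum-up rounding for integer programming in optimal experimental design. Math. Program. **185**, 37–76 (2021). https://doi.org/10.1007/s10107-019-01421-z
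13. Yu, J., Anitescu, M.: Solving optimal experimental design with sequential quadratic programming and Chebyshev interpolation. arXiv:1912.06622 (2019)
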